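# Minimal invasion revisited: a short proof of the optimality system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason, Ito and Kunisch derived an optimality system for the problem of minimizing pointwise bounds on an elliptic state with finitely many controls, together with bounds and limit relations for the Moreau–Yosida multipliers. We prove their theorem with one inequality and one application of the Banach–Alaoglu theorem. No multiplier rule is invoked, and solvability of the problem and convergence of the regularized solutions follow from the same argument. We assume a Slater condition. It holds automatically if both weights in the state constraint are positive, which is the case treated by the original proof, or if the observation domain stays away from the boundary. In the remaining case a counterexample shows that multipliers need not exist. We also give a direct proof of local superlinear convergence of the semi-smooth Newton method for a fixed regularization parameter.

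**Mathematics Subject Classification.** 49K20, 49J52, 49M15.

**Keywords and phrases.** Optimal control, $L^\infty$ state constraint, Moreau–Yosida regularization, semi-smooth Newton method.

## 1. Introduction

The subject of this note is the control problem

$$
\left\{
\begin{aligned}
\min_{c\in\mathbb R,\ u\in\mathbb R^m}\quad &\frac{c^2}{2}+\frac{\alpha}{2}|u|^2\\
\text{s.t.}\quad &Ay=f+Bu \ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&-\beta_2c+\psi_2\le y\le\beta_1c+\psi_1\ \text{ a.e. in }\omega_0,
\end{aligned}
\right.
\tag{P}
$$

posed by Clason, Ito and Kunisch [2]. The operator $A$ is elliptic on a bounded domain $\Omega\subset\mathbb R^n$, as specified in Section 2. The sets $\omega_0,\dots,\omega_m$, $m\ge1$, are nonempty subdomains of $\Omega$, and $Bu=\sum_{i=1}^mu_i\chi_{\omega_i}$. The other data satisfy

$$
\alpha>0,\qquad \beta_1,\beta_2\ge0,\quad \beta_1+\beta_2>0,\qquad \psi_1,\psi_2\in L^\infty(\omega_0),\qquad f\in L^q(\Omega),
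$$

where $\max(2,n)<q<\infty$. The ordering and normalization of $\psi_1,\psi_2$ assumed in [2] will not be needed.

In the application behind (P), the state is a pollutant concentration, $\omega_0$ is a region to be protected, and $u$ collects the injection rates at $m$ wells. For $\beta_1=\beta_2=1$ and $\psi_1=\psi_2=0$, the optimal $c$ equals $\|y\|_{L^\infty(\omega_0)}$.

The main theorem of [2], Theorem 3.1 there, states that (P) has Lagrange multipliers, that the multipliers and adjoint states of the Moreau–Yosida regularization are bounded, and that their weak limits solve the optimality system. We prove all of this whenever

$$
\beta_1\beta_2>0\qquad\text{or}\qquad\overline{\omega_0}\subset\Omega,
\tag{1.1}
$$

and more generally under a Slater condition. No such restriction appears in the statement in [2], but its proof divides by both $\beta_1$ and $\beta_2$. Some restriction is necessary: whenever (1.1) fails, the remaining data can be chosen so that (P) is solvable and has no multipliers (Proposition 3.3). Thus (1.1) describes exactly those $(\beta_1,\beta_2,\omega_0)$ for which the theorem holds for all other data. Its second alternative allows the non-negativity constraint of [2, Sect. 5.2], where $\beta_2=0$.

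The argument in [2] first solves (P) and proves convergence of the regularized solutions. It then verifies a regular point condition and applies an abstract multiplier theorem. A quantitative form of that condition, combined with primal convergence, bounds the regularized multipliers, and a second compactness argument identifies their limits. We start from the multipliers instead. After scaling, $(u,c)$ is a vector of $m+1$ moments of the multiplier, so weak\* convergence of the multipliers forces uniform convergence of the constraint functions. A single identity then bounds the multipliers and shows that any limit yields the solution of (P).

The individual tools are known. Multiplier rules were derived from penalization by McShane [10] and, for elliptic state constraints, by Bergounioux [1]. The closest general result is [8, Thms. 5.3 and 5.5]. It starts from a given minimizer, uses the Zowe–Kurcyusz open mapping theorem, and requires a weak\* sequentially compact dual ball, which $L^\infty(\omega_0)$ does not have. Testing with a Slater point is the standard way to obtain $L^1$ bounds, see e.g. [9, Lem. 4.10], and [6, 7] for the analysis of Moreau–Yosida paths. The semi-infinite view of problems with finitely many controls is used in [11], and maximum-norm objectives were studied in [4, 12]. Our contribution is an arrangement of these tools that needs neither a multiplier theorem nor a prior analysis of (P), together with the sharp condition (1.1).

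Section 2 reduces the problem to $\mathbb R^{m+1}$ and introduces its regularization. Section 3 contains the proof of the theorem and the counterexample. In Section 4 the same reduction gives the other theorem of [2], Theorem 4.2 on the Newton method.

## 2. Reduction and regularization

As in [2], let $\Omega$ be of class $C^{1,\delta}$ with $0<\delta<1$, and let

$$
Ay=-\sum_{j=1}^n\partial_j\Big(\sum_{k=1}^na_{jk}\partial_ky+d_jy\Big)+\sum_{j=1}^nb_j\partial_jy+dy .
$$

The coefficients $a_{jk}\in C^{0,\delta}(\overline\Omega)$ are uniformly elliptic, $b_j,d_j,d\in L^\infty(\Omega)$, and $d-\sum_j\partial_jd_j\ge0$ in the sense of distributions. We use two textbook facts about such operators.

* The map $A:W_0^{1,r}(\Omega)\to W^{-1,r}(\Omega)$ is an isomorphism for $2\le r<\infty$ ([3, Thm. 8.3] and [13, Thm. 3.16]).
* If $w\in H^1(\Omega)\cap C(\overline\Omega)$ satisfies $Aw\ge0$ and attains a nonpositive global minimum inside $\Omega$, then $w$ is constant ([3, Thm. 8.19]). This is needed only if $\beta_1\beta_2=0$.

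Put $w_i=A^{-1}\chi_{\omega_i}$ and $w=(w_1,\dots,w_m)$. The state belonging to $u$ is

$$
y(u)=A^{-1}f+u\cdot w\in W^{1,q}_0(\Omega)\hookrightarrow C(\overline\Omega).
$$

To treat both inequalities at once, let $\Sigma$ be the disjoint union of two copies of $\omega_0$, so that a function on $\Sigma$ is a pair of functions on $\omega_0$. Set

$$
z=(\sqrt\alpha\,u,c)\in\mathbb R^{m+1},\qquad
g(z)=\big(y(u)-\beta_1c-\psi_1,\ \ \psi_2-\beta_2c-y(u)\big)\in L^\infty(\Sigma).
$$

Then (P) asks for the minimum of $\frac12|z|^2$ subject to $g(z)\le0$. Moreover,

$$
g(z)=g(0)-v\cdot z,
\tag{2.1}
$$

where $v\in L^\infty(\Sigma)^{m+1}$ equals $(-w/\sqrt\alpha,\beta_1)$ on the first copy and $(w/\sqrt\alpha,\beta_2)$ on the second.

We identify a pair $\lambda_1,\lambda_2\in L^\infty(\omega_0)^*$ with $\mu=(\lambda_1,-\lambda_2)\in L^\infty(\Sigma)^*$, and regard $L^1$ as a subspace of $(L^\infty)^*$. Let $1/q+1/q'=1$. All optimality systems below contain the following equations, in which $y\in W^{1,q}_0(\Omega)$ and $p\in W_0^{1,q'}(\Omega)$:

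$$
\left\{
\begin{aligned}
\alpha u_i-\langle p,\chi_{\omega_i}\rangle&=0,\qquad i=1,\dots,m,\\
c-\langle\lambda_1,\beta_1\rangle+\langle\lambda_2,\beta_2\rangle&=0,\\
\langle p,A\varphi\rangle+\langle\lambda_1+\lambda_2,\varphi|_{\omega_0}\rangle&=0\qquad\text{for all }\varphi\in W_0^{1,q}(\Omega),\\
Ay-f-Bu&=0.
\end{aligned}
\right.
\tag{2.2}
$$

Define $P\mu\in W^{-1,q}(\Omega)^*=W^{1,q'}_0(\Omega)$ by

$$
\langle P\mu,h\rangle=-\langle\lambda_1+\lambda_2,(A^{-1}h)|_{\omega_0}\rangle\qquad\text{for all }h\in W^{-1,q}(\Omega).
$$

By this formula, $P$ is linear, bounded and weak\*-to-weak continuous.

**Lemma 2.1.** *System (2.2) is equivalent to $y=y(u)$, $p=P\mu$ and $z=\langle\mu,v\rangle$.*

*Proof.* The last two equations say that $p=P\mu$ and $y=y(u)$. The first then reads $\alpha u_i=-\langle\lambda_1+\lambda_2,w_i\rangle$. Together with the second, this is $z=\langle\mu,v\rangle$ written in components. □

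With $t^+=\max(0,t)$, the Moreau–Yosida regularization of [2] is

$$
\min_{z\in\mathbb R^{m+1}}\ \frac12|z|^2+\frac\gamma2\|g(z)^+\|^2_{L^2(\Sigma)},\qquad\gamma>0.
\tag{P$_\gamma$}
$$

This objective is continuously differentiable, strictly convex and coercive. Hence it has a unique minimizer $z_\gamma=(\sqrt\alpha\,u_\gamma,c_\gamma)$, characterized by the vanishing of the gradient:

$$
z_\gamma=\langle\mu_\gamma,v\rangle,\qquad\text{where }\ \mu_\gamma=\gamma\,g(z_\gamma)^+ .
\tag{2.3}
$$

Let $y_\gamma=y(u_\gamma)$ and $p_\gamma=P\mu_\gamma$. We have $\mu_\gamma=(\lambda_{\gamma,1},-\lambda_{\gamma,2})$ with

$$
\lambda_{\gamma,1}=\gamma\max(0,y_\gamma-\beta_1c_\gamma-\psi_1),\qquad
\lambda_{\gamma,2}=\gamma\min(0,y_\gamma+\beta_2c_\gamma-\psi_2).
$$

By Lemma 2.1 these quantities solve (2.2). Thus $p_\gamma$ and $\lambda_\gamma=\lambda_{\gamma,1}+\lambda_{\gamma,2}$ are the regularized adjoint state and multiplier of [2].

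The Slater condition for (P) reads

$$
g(\hat z)\le-\sigma\quad\text{a.e. on }\Sigma,\qquad\text{for some }\hat z\in\mathbb R^{m+1}\text{ and }\sigma>0.
\tag{S}
$$

**Lemma 2.2.** *Condition (1.1) implies* (S).

*Proof.* If $\beta_1\beta_2>0$, take $\hat u=0$ and $\hat c$ large.

Now let $\overline{\omega_0}\subset\Omega$. The function $w_1$ is nonconstant, vanishes on $\partial\Omega$, and satisfies $Aw_1\ge0$. It is therefore positive in $\Omega$, and $\min_{\overline{\omega_0}}w_1>0$. If $\beta_2=0$, take $\hat u=te_1$ with $t$ so large that $y(\hat u)\ge\psi_2+1$ on $\omega_0$. If $\beta_1=0$, take $\hat u=-te_1$ with $y(\hat u)\le\psi_1-1$ on $\omega_0$. In either case the other weight is positive, so the other component of $g(\hat z)$ is at most $-1$ for large $\hat c$. □

## 3. Optimality system

The optimality system for (P) consists of (2.2) and the sign and complementarity conditions

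$$
\lambda_1\ge0,\qquad\lambda_2\le0,\qquad
\langle\lambda_1,y-\beta_1c-\psi_1\rangle=0,\qquad
\langle\lambda_2,y+\beta_2c-\psi_2\rangle=0.
\tag{3.1}
$$

Here $\lambda\ge0$ means that $\langle\lambda,\varphi\rangle\ge0$ for all nonnegative $\varphi\in L^\infty(\omega_0)$.

**Theorem 3.1** (optimality system for (P)). *Assume (1.1) or, more generally,* (S).

(a) *Problem* (P) *has a unique solution $(u^*,c^*)$, with state $y^*$. There are $\lambda_1,\lambda_2\in L^\infty(\omega_0)^*$ and $p^*\in W_0^{1,q'}(\Omega)$ such that $(u^*,c^*,y^*,p^*,\lambda_1,\lambda_2)$ satisfies (2.2) and (3.1).*

(b) *The family $\{(p_\gamma,\lambda_\gamma)\}_{\gamma>0}$ is bounded in $W_0^{1,q'}(\Omega)\times L^1(\omega_0)$. As $\gamma\to\infty$, $(u_\gamma,c_\gamma,y_\gamma)\to(u^*,c^*,y^*)$ in $\mathbb R^m\times\mathbb R\times W_0^{1,q}(\Omega)$.*

(c) *Let $\gamma_k\to\infty$ be a sequence or net along which $p_{\gamma_k}\to p$ weakly in $W_0^{1,q'}(\Omega)$ and $\lambda_{\gamma_k}\to\lambda$ weakly\* in $L^\infty(\omega_0)^*$. Then the multipliers in* (a) *can be chosen with $p^*=p$ and $\lambda_1+\lambda_2=\lambda$.*

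*Proof.* By (2.1), whenever $z=\langle\mu,v\rangle$ we have

$$
\langle\mu,g(z)-g(\zeta)\rangle=z\cdot(\zeta-z)\qquad\text{for all }\zeta\in\mathbb R^{m+1}.
\tag{3.2}
$$

By (2.3) this applies to $(z_\gamma,\mu_\gamma)$. Since $\mu_\gamma\ge0$ and $\mu_\gamma g(z_\gamma)\ge0$, the choice $\zeta=\hat z$ gives

$$
\sigma\|\mu_\gamma\|_{L^1}\le\langle\mu_\gamma,g(z_\gamma)-g(\hat z)\rangle=z_\gamma\cdot(\hat z-z_\gamma)\le\tfrac14|\hat z|^2\qquad\text{for all }\gamma>0.
\tag{3.3}
$$

This bounds $\lambda_\gamma$ and $p_\gamma=P\mu_\gamma$.

By (3.3) and the Banach–Alaoglu theorem, every net $\gamma\to\infty$ has a subnet along which $\mu_\gamma$ converges weakly\* in $L^\infty(\Sigma)^*$ to some $\mu=(\lambda_1,-\lambda_2)\ge0$. Along this subnet,

$$
z_\gamma=\langle\mu_\gamma,v\rangle\to\langle\mu,v\rangle=:z,
$$

and hence $g(z_\gamma)\to g(z)$ in $L^\infty(\Sigma)$. As $\|\mu_\gamma\|_{L^1}$ is bounded, we obtain successively

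$$
\|g(z)^+\|_{L^1}=\lim\gamma^{-1}\|\mu_\gamma\|_{L^1}=0,
\qquad
0\ge\langle\mu,g(z)\rangle=\lim\langle\mu_\gamma,g(z_\gamma)\rangle\ge0 .
$$

So $z$ is feasible and $\langle\mu,g(z)\rangle=0$. Each copy of $\omega_0$ contributes a nonpositive term to this pairing, so both terms vanish. This gives (3.1), while (2.2) holds with $p^*=P\mu$ by Lemma 2.1.

For every feasible $\zeta$, identity (3.2) now yields $z\cdot(\zeta-z)\ge0$, that is,

$$
|\zeta|^2\ge|z|^2+|\zeta-z|^2 .
$$

Hence $z$ is the unique solution of (P), which proves (a). In particular, $z$ does not depend on the subnet. The whole family $z_\gamma$ therefore converges, and with it $y_\gamma=y(u_\gamma)$, which completes (b). For (c), extract the subnet from $(\gamma_k)$. Then $\lambda=\lambda_1+\lambda_2$, and $p=P\mu$ by the continuity of $P$. □

**Remark 3.2.** Since $L^1$ is weakly sequentially complete, a weak\* limit in $(L^\infty)^*$ of a *sequence* of integrable functions is integrable. This is why the proof uses subnets. If $\psi_1,\psi_2\in C(\overline{\omega_0})$, the same proof works with $C(\overline{\omega_0})$ in place of $L^\infty(\omega_0)$. The multipliers are then Radon measures, and subsequences suffice.

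We next show that (1.1) cannot simply be dropped. The obstacles in the example are zero, so they meet the additional assumptions of [2].

**Proposition 3.3.** *Suppose that (1.1) fails, and let $A=-\Delta$, $m=1$ and $\psi_1=\psi_2=0$. Then there is $f\in L^q(\Omega)$ such that* (P) *has a unique solution, but no $p,\lambda_1,\lambda_2$ satisfy (2.2) and (3.1) at this solution.*

*Proof.* Changing the signs of $f,u,y$ exchanges the two constraints, so we may assume $\beta_2=0<\beta_1$. The function $w=A^{-1}\chi_{\omega_1}\in W_0^{1,2q}(\Omega)$ is positive in $\Omega$. Since $\overline{\omega_0}$ meets $\partial\Omega$, we have $\inf_{\omega_0}w=0$. Choose

$$
f=-\Delta(w^2-w)=(2w-1)\chi_{\omega_1}-2|\nabla w|^2\in L^q(\Omega).
$$

Then $y(u)=w(w+u-1)$. The feasible points are those with $u\ge1$ and $\beta_1c\ge\sup_{\omega_0}y(u)$. This supremum is positive and increasing for $u\geq 1$, so (P) has a unique solution, with $u^*=1$ and $y^*=w^2$.

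Suppose that multipliers exist. By (3.1), $\langle\lambda_2,w^2\rangle=0$. For every $\varepsilon>0$ we have $0\le w\le\varepsilon+w^2/\varepsilon$, whence $0\le\langle-\lambda_2,w\rangle\le\varepsilon\|\lambda_2\|$. Thus $\langle\lambda_2,w\rangle=0$, and Lemma 2.1 gives the contradiction

$$
0<\alpha u^*=-\langle\lambda_1+\lambda_2,w\rangle=-\langle\lambda_1,w\rangle\le0 .\qquad\square
$$

## 4. Semi-smooth Newton method

In this section $\gamma>0$ is fixed, and neither (1.1) nor (S) is assumed. For

$$
x=(u,c,y,p)\in X=\mathbb R^m\times\mathbb R\times W_0^{1,q}(\Omega)\times W_0^{1,q'}(\Omega),
$$

put $G(x)=(y-\beta_1c-\psi_1,\ \psi_2-\beta_2c-y)$. The map $G:X\to L^\infty(\Sigma)$ is affine and continuous, and $G(x)=g(z)$ when $y=y(u)$. Let $E(x,\mu)$ denote the left-hand side of (2.2), which is affine in $(x,\mu)$. The regularized optimality system is

$$
F(x):=E\big(x,\gamma G(x)^+\big)=0,
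$$

and its solution is $x_\gamma=(u_\gamma,c_\gamma,y_\gamma,p_\gamma)$.

The Newton derivative $DF(x)$ of [2] arises by taking $\chi_{\{t>0\}}$ as the derivative of $t^+$. In other words, with the active set $\mathcal A=\{G(x)>0\}\subset\Sigma$, it is the linear part of the affine map $x'\mapsto E(x',\gamma\chi_{\mathcal A}G(x'))$. This map equals $F(x)$ at $x'=x$. Hence the Newton equation $DF(x)(x'-x)=-F(x)$ is

$$
E(x',\mu')=0,\qquad\mu'=\gamma\chi_{\mathcal A}G(x').
\tag{4.1}
$$

This active set form of the step, and the pointwise estimate of the remainder $r$ below, follow ideas of Hintermüller, Ito and Kunisch [5].

**Theorem 4.1.** *For every $\gamma>0$ and $x_0\in X$, the iteration $DF(x_k)(x_{k+1}-x_k)=-F(x_k)$ is well defined. If $x_0$ is sufficiently close to $x_\gamma$, then $x_k\to x_\gamma$ superlinearly in $X$.*

*Proof.* By Lemma 2.1, the step (4.1) is equivalent to

$$
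y'=y(u'),\qquad p'=P\mu',\qquad\mu'=\gamma\chi_{\mathcal A}g(z'),\qquad z'=\langle\mu',v\rangle .
$$

By (2.1), the last equation becomes

$$
Mz'=\gamma\int_{\mathcal A}g(0)\,v,\qquad\text{where }\ M=I+\gamma\int_{\mathcal A}vv^T\succeq I .
$$

So the step is uniquely solvable, and $\|M^{-1}\|\le1$.

Let $r=\gamma\big(\chi_{\mathcal A}g(z_\gamma)-g(z_\gamma)^+\big)$. Subtracting (2.3) gives

$$
\mu'-\mu_\gamma=r-\gamma\chi_{\mathcal A}\,v\cdot(z'-z_\gamma),\qquad M(z'-z_\gamma)=\langle r,v\rangle .
$$

The second equation bounds $|z'-z_\gamma|$ by a multiple of $\|r\|_{L^1}$, and the first then does the same for $\|\mu'-\mu_\gamma\|_{L^1}$. Since $y'=y(u')$ and $p'=P\mu'$, it follows that $\|x'-x_\gamma\|_X\le C\|r\|_{L^1}$, with $C$ independent of $x$.

Put $e=\|G(x)-g(z_\gamma)\|_{L^\infty}$, so that $e=O(\|x-x_\gamma\|_X)$. Where $r\ne0$, either $G(x)>0>g(z_\gamma)$ or $G(x)\le0<g(z_\gamma)$. In both cases $0<|g(z_\gamma)|\le e$ and $|r|\le\gamma e$. Consequently,

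$$
\|x'-x_\gamma\|_X\le C\gamma\,e\,\operatorname{meas}\{0<|g(z_\gamma)|\le e\}=o(\|x-x_\gamma\|_X),
$$

because these sets have finite measure and decrease to the empty set as $e\downarrow0$. On a small ball around $x_\gamma$ each step therefore at least halves the error, and the same estimate shows that the convergence is superlinear. □
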